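# The Price of Freezing: How Often a Preconditioner Must Be Refreshed to Keep Adam's Dimension-Free Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

1-bit Adam makes error compensation possible by freezing Adam's variance, so that the update becomes linear in the gradients. We determine what freezing costs in the worst case. Consider nonconvex objectives with initial gap $\Delta$ whose unknown coordinate-wise smoothness constants sum to at most $L$. The goal is a point whose gradient has $\ell_1$ norm at most $\varepsilon$, in a number of steps independent of the dimension $d$. An optimizer may refresh its update rule $K$ times. Between refreshes it may use any frozen matrices, $o(d/\log d)$ adaptive scalars per step, and any compressor whose accumulated error in the model is at most $\eta$ in root mean square. Assuming that $\eta=0$ or that some gradient noise is allowed, we prove that

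$$K=\Theta\Big(1+\min\Big\{\frac{\Delta L}{\varepsilon^2},\ \frac{\Delta}{\varepsilon\eta}\Big\}\Big)$$

refreshes are necessary and sufficient. For small $\eta$, this is the entire step count of noiseless sign descent, so frozen steps cannot replace refreshes. The lower bound holds for randomized optimizers in polynomial dimension. We prove analogous lower bounds for smooth convex objectives and for the matrix geometry of Shampoo.

## 1 Introduction

Error-compensated compression sends a coarse version of each update and carries the remainder to the next step. The remainders cancel when the optimizer is linear in the gradients, which Adam is not. Tang et al. (2021) observed that Adam's variance settles early in BERT training. Their algorithm, 1-bit Adam, runs Adam for a warm-up, freezes the variance, and compresses the resulting linear method. Later variants add layer-wise scalars (Li et al., 2021) or occasional variance updates (Lu et al., 2022).

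The purpose of this design is to keep Adam's convergence speed. Its existing guarantees, however, are of the SGD type. Adam's advantage has since been made precise: under coordinate-wise assumptions, adaptive methods have dimension-free rates that SGD lacks. This raises the question behind the whole design: *how rarely can the preconditioner be refreshed without losing that advantage?*

We answer this question up to constants. A counterexample for one schedule would say little, because a frozen method could be repaired by line search, global clipping, layer-wise scaling, quasi-Newton memory, or better refresh times. Our lower bound allows all of these together.

**(Contributions)**

- We prove that an optimizer with $K$ refreshes cannot guarantee an $\ell_1$ gradient norm below order $\min\{\sqrt{\Delta L/K},\,\Delta/(K\eta)\}$ (Theorem 1). The number of steps $T$ enters only through the required dimension. That dimension is polynomial in $T$ and, up to a logarithm, linear in the number of adaptive scalars. If $\eta>0$, the instance uses gradient noise, which can be made arbitrarily small by raising the dimension.
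- The resulting bound on $K$ is tight (Corollary 1). For 1-bit Adam it shows that, in high dimension and while the compression error stays small, the worst-case accuracy is limited by the warm-up length alone (Corollary 2).
- We prove corresponding lower bounds for smooth convex problems and for the nuclear-norm guarantee of matrix optimizers (Theorems 2 and 3).
- The main tool is a filtering lemma: no polynomial family of affine maps with few parameters can separate a dense vector from sparse disturbances, even when the parameters are chosen with hindsight (Lemma 1).

These are worst-case results, and the polynomial in the dimension requirement has high degree. They identify guarantees that freezing cannot have. They do not contradict its success on particular models.

## 2 Related Work

**Error-compensated compression:** The technique is due to Seide et al. (2014) and was analyzed by Stich et al. (2018) and Karimireddy et al. (2019). Huang et al. (2022) and Tyurin (2025) prove lower bounds caused by what a compressor fails to transmit. Ours is caused by freezing and holds even with no compression.

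**Adam and its cheaper variants:** Bernstein et al. (2018) proved dimension-free $\ell_1$ rates for sign descent. Rates of the same form, up to logarithms, are known for AdaGrad (Liu et al., 2024; Jiang et al., 2025) and momentum-free Adam (Xie et al., 2025). Ene et al. (2021) and Kovalev (2025) give accelerated convex versions. Practical methods often use stale or low-dimensional preconditioners (Shazeer and Stern, 2018; Anil et al., 2020). Shazeer and Stern also observed that outdated second moments produce oversized updates, the effect that our instance exploits.

**Lower bounds for linear methods:** Arjevani and Shamir (2016) study methods whose coefficients are fixed in advance. Levy and Duchi (2019) show that linear updates are suboptimal in some convex geometries. Jiang et al. (2025) prove a dimension-dependent gap between SGD and AdaGrad, which is the closest earlier result. To our knowledge, no earlier bound gives a trade-off in the number of refreshes, or allows frozen matrices and adaptive scalars together.

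Our construction uses known parts. The outer chain follows Carmon et al. (2020), with a one-sided modification like that of Tyurin (2025). The inner chain is the function of Nemirovski (1994). The new steps are to nest them so that one coordinate-wise operation skips a whole inner chain, and to prove that frozen optimizers cannot imitate this operation.

## 3 Motivation and Insights

This section gives intuition only.

### 3.1 A small change of scale can have a large Euclidean norm

Let $w$ be a unit vector with entries $\pm d^{-1/2}$. Let $s$ have norm about $\rho\gg1$ and random signs on a random fraction $p\ll\rho^{-2}$ of the coordinates. Suppose the gradient is $u=w+s$.

Then $\|s\|_1/\|w\|_1\approx\rho\sqrt p$ is negligible, and $\operatorname{sign}(u)$ is almost parallel to $w$. A method that normalizes each coordinate hardly notices $s$.

### 3.2 A frozen preconditioner sees only second moments

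The covariance of $s$ is $\rho^2I/d$. For a linear map fixed before the support is known, $s$ is therefore as harmful as dense noise of norm $\rho$.

Our objective hides $K$ directions $w_1,\dots,w_K$. Each appears only after the optimizer has moved along the previous one, and each is covered by disturbances on a new support. Every direction thus costs one refresh.

## 4 Frozen Optimizers

**Problem setting.** We minimize $f:\mathbb R^d\to\mathbb R$. A query $x_t$ returns a stochastic gradient $g_t$, which in distributed training is the average over the workers. An output point counts as a query.

**Notations and definitions.**

- $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix. The nuclear norm is $\|\cdot\|_*$.
- $y_S$ is the restriction of $y$ to the coordinates in $S$.
- Division, square roots, signs and $\operatorname{clip}$ (to $[-1,1]$) act coordinate-wise.
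- $c_0,C,C_0,C_1$ are positive universal constants, and $c_0,C$ may change between occurrences.
- A quotient with $\eta=0$ in its denominator is $+\infty$.

### 4.1 The model

**Definition 1.** A *$(T,K,M,\eta)$-optimizer*, with $1\le K\le T$, is a randomized algorithm that makes at most $T$ queries in at most $K$ consecutive phases. It decides adaptively when a phase begins.

The first step $t_0$ of a phase is a *refresh*. There the algorithm chooses a *program*: polynomial maps $b_t$ and $A_{t,r}$ of degree at most $d$, with values in $\mathbb R^d$ and $\mathbb R^{d\times d}$. At each step $t$ of the phase it chooses scalars $c_t\in\mathbb R^M$ and an error $e_t$, and queries

$$x_t=b_t(c)+\sum_{r=t_0}^{t-1}A_{t,r}(c)\,g_r+e_t,\qquad c=(c_{t_0},\dots,c_t),\qquad \|e_t\|\le\eta\sqrt d. \tag{1}$$

All choices are arbitrary measurable functions of the history and a random seed.

In the lower bounds, the history may also contain the exact values and gradients at earlier queries. An algorithm that could exceed the limits $K$ or $\eta$ is stopped just before it does.

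The model covers the following methods.

- Every first-order method fits with $K=T$, $M=0$ and $\eta=0$.
- SGD with adaptive learning rates, momentum or global clipping fits with $K=1$ and $M=T$. So do conjugate gradients and L-BFGS.
- Adafactor on an $m\times m$ matrix fits with $K=1$ and $M=O(m)=O(\sqrt d)$.
- Adam or Shampoo with $K-1$ preconditioner updates fits with $K$ phases. Adaptive layer-wise scaling adds one scalar per layer.

### 4.2 Why 1-bit Adam fits the model

Each of the $T_w$ warm-up steps is a phase, and the compression stage is one more. In that stage,

$$m_t=\beta m_{t-1}+(1-\beta)g_t+\delta_{t-1}-\delta_t,\qquad x_{t+1}=x_t-\gamma Vm_t. \tag{2}$$

Here $V$ is the frozen preconditioner, and $\delta_t$ is the server's residual plus the average residual of the workers (Tang et al., 2021). The workers' local gradients may be any functions of the history that average to $g_t$. Section 7 shows that (2) has the form (1) with $M=0$ and

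$$e_{t+1}=\gamma V\sum_{r=t_0}^{t}\beta^{t-r}\delta_r. \tag{3}$$

So $\eta$ bounds the error that remains in the model after compensation.

### 4.3 A method that attains the bound

**Algorithm 1.** Fix $\varepsilon>0$ and a frozen vector $v\ge0$, scaled so that $\|\sqrt v\|_1\le\varepsilon$. Start at $x=0$ and repeat $N=\lceil8\Delta L/\varepsilon^2\rceil$ times:

1. Let $\bar g$ be the average of $n=\max\{1,\lceil64\sigma^2/\varepsilon^2\rceil\}$ stochastic gradients at $x$.
2. Set $x\leftarrow x-\frac{\varepsilon}{2L}\operatorname{clip}(\bar g/\sqrt v)$, using $\operatorname{sign}(\bar g_j)$ where $v_j=0$.

The parameters $\Delta,L,\sigma$ are those of Assumption 1 below. For $v=0$ this is the sign descent of Bernstein et al. (2018). We use their analysis and claim no novelty for it.

## 5 Theoretical Analysis

**Assumption 1.**

1. **Bounded gap:** $f(0)-\inf f\le\Delta$.
2. **Coordinate-wise smoothness:** for some unknown $\Lambda\in\mathbb R^d_{\ge0}$ with $\sum_j\Lambda_j\le L$, and all $x,x'$,
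$$|f(x')-f(x)-\langle\nabla f(x),x'-x\rangle|\le\tfrac12\textstyle\sum_j\Lambda_j(x'_j-x_j)^2.$$
3. **Coordinate-wise noise:** given the past, $g_t$ is unbiased and its $j$-th coordinate has variance at most $\sigma_j^2$, where $\sum_j\sigma_j\le\sigma$.

The lower bounds require $d\ge2$ and

$$\frac d{\log d}\ \ge\ C\kappa^6\,T^{15}(M+T^2), \tag{4}$$

where $\kappa\ge1$ is specified in each theorem.

**Theorem 1.** *Let $\Delta,L>0$ and $\varepsilon_K=\min\{\sqrt{\Delta L/K},\ \Delta/(K\eta)\}$. If $\eta=0$, let $\sigma\ge0$ and $\kappa=1$. If $\eta>0$, let $\sigma>0$ and $\kappa=1+\varepsilon_K/\sigma$. Suppose (4) holds. For every $(T,K,M,\eta)$-optimizer there is an instance satisfying Assumption 1 on which, with probability at least $0.9$,*

$$\|\nabla f(x_t)\|_1\ge c_0\,\varepsilon_K\quad\text{for every query }x_t.$$

Call a family of optimizers, one for each $d$, *dimension-free at accuracy $\varepsilon$* if $T,K,\eta$ do not depend on $d$ and $\mathbb E\min_t\|\nabla f(x_t)\|_1\le\varepsilon$ on every instance satisfying Assumption 1.

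**Corollary 1.** *Suppose $\eta=0$ or $\sigma>0$, and put $K^*=\min\{\Delta L/\varepsilon^2,\ \Delta/(\varepsilon\eta)\}$. Every family that is dimension-free at accuracy $\varepsilon$ and has $M=o(d/\log d)$ satisfies $K\ge c_0K^*$. Algorithm 1 is such a family, with $M=0$, $K\le\lceil8K^*\rceil$ and*

$$T=O\big((1+\Delta L/\varepsilon^2)(1+\sigma^2/\varepsilon^2)\big).$$

Thus rare refreshes, small compensated error and a dimension-free rate cannot be had together. Algorithm 1 never changes $v$, but it discards what it clips, so it departs from the underlying linear update. The case $K=1$, $\eta=0$ also shows that L-BFGS and Adafactor have no dimension-free guarantee once $\varepsilon$ is a small constant times $\sqrt{\Delta L}$.

**Corollary 2.** *Consider 1-bit Adam with any hyper-parameters, any compressor and $T_w<T$ warm-up steps. Let $K=T_w+1$ and $\sigma>0$, and suppose (4) holds with $M=0$ and $\kappa=1+\sqrt{\Delta L/K}/\sigma$. On some instance satisfying Assumption 1, with probability at least $0.9$,*

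$$\|\nabla f(x_t)\|_1\ge c_0\sqrt{\Delta L/(T_w+1)}$$

*at every step $t\le T$ before the root mean square of the error (3) first exceeds $\sqrt{\Delta/(LK)}$.*

Convexity does not remove the obstruction.

**Theorem 2.** *Let $L,D>0$ and $\eta\le D/(320K^{3/2})$. If $\eta=0$, let $\sigma\ge0$ and $\kappa=1$. If $\eta>0$, let $\sigma>0$ and $\kappa=1+LD/\sigma$. Suppose (4) holds. For every $(T,K,M,\eta)$-optimizer there is a convex instance satisfying parts 2 and 3 of Assumption 1, with a minimizer $\|x^*\|_\infty\le D$, on which, with probability at least $0.9$,*

$$f(x_t)-f(x^*)\ge c_0LD^2/K^2\quad\text{for every query }x_t.$$

Up to logarithms, this is the noiseless rate of accelerated diagonal AdaGrad after only $K$ steps (Ene et al., 2021; Kovalev, 2025). The last result treats matrix preconditioners in their own geometry.

**Theorem 3.** *Let $\Delta,L>0$ and $d=m^2$, where $m\ge2$ and $m/\log m\ge CT^{15}(M+T^2)$. For every $(T,K,M,0)$-optimizer there is a function $f$ on $\mathbb R^{m\times m}$ with $f(0)-\inf f\le\Delta$ and*

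$$|f(X+E)-f(X)-\langle\nabla f(X),E\rangle|\le\tfrac12\operatorname{tr}(E^\top\Lambda E),\qquad\Lambda\succeq0,\quad\operatorname{tr}\Lambda\le L,$$

*such that, with exact gradients and with probability at least $0.9$, every query has $\|\nabla f(X_t)\|_*\ge c_0\sqrt{\Delta L/K}$. Spectral descent attains $\sqrt{2\Delta L/K}$ on this class with $K$ queries.*

## 6 Conclusions

We determined how many refreshes a linear, error-compensated optimizer needs for the dimension-free rate associated with Adam. When the compensated error is small, it needs as many as noiseless sign descent needs steps. A proof that freezing preserves this rate must therefore use more than coordinate-wise smoothness and noise bounds.

Two questions remain open. We have not found the smallest dimension at which the lower bound holds, and we do not treat $\eta>0$ with exactly noiseless gradients.

# Supplementary

## 7 Proof to the updating form

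Run (2) on the same gradients with all $\delta_t$ removed, and call the result $\tilde m_t,\tilde x_t$. Then $\tilde x_t$ is affine in $g_{t_0},\dots,g_{t-1}$, with coefficients known at time $t_0$.

Let $W_t=\sum_{r=t_0}^t(m_r-\tilde m_r)$. Since $\delta_{t_0-1}=0$, summing the momentum recursion gives $W_t=\beta W_{t-1}-\delta_t$. As $x_{t+1}-\tilde x_{t+1}=-\gamma VW_t$, equation (3) follows.

## 8 Proof to Theorem 1

We use two published results.

- **Convex concentration** (from the convex distance inequality of Talagrand, 1995). Let $Z$ consist of independent blocks, each of norm at most $B$. If $\varphi$ is convex and 1-Lipschitz, then $\Pr(|\varphi(Z)-\operatorname{med}\varphi(Z)|\ge x)\le4e^{-x^2/(16B^2)}$.
- **Sign patterns** (Warren, 1968; Goldberg and Jerrum, 1995). A list of $n\ge Q$ polynomials of degree at most $D$ in $Q$ variables takes at most $(8eDn/Q)^Q$ sign patterns in $\{-,0,+\}^n$.

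### 8.1 The filtering lemma

Fix $\alpha,p\in(0,1]$ and put $\rho=4\sqrt T/\alpha$. A *link* consists of the following random objects, with all signs and inclusions independent:

- vectors $w,\xi_1,\dots,\xi_T$, uniform on $\{\pm d^{-1/2}\}^d$;
- a set $S$ that contains each coordinate with probability $p$;
- vectors $s_1,\dots,s_T$ with entries $\pm\rho/\sqrt{pd}$ on $S$ and zero elsewhere.

Write $u_i=w+s_i$, $u=(u_i)_{i\le T}$ and $\xi=(\xi_i)_{i\le T}$.

**Lemma 1.** *Let $Y_\omega:\mathbb R^{2Td}\to\mathbb R^d$ be a fixed family of affine maps whose coefficients are polynomials of degree at most $d^2$ in $\omega\in\mathbb R^Q$, where $Q\ge1$. Suppose*

$$\alpha^4pd\ge CTQ\log d. \tag{5}$$

*With probability at least $1-d^{-5}$,*

$$|\langle w,Y_\omega(u,\xi')\rangle|\le\alpha\|Y_\omega(u,\xi')\|$$

*holds simultaneously for all $\omega$ and all $\xi'$ with $\|\xi'-\xi\|^2\le\alpha^2/2$.*

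*Proof.* Let $Z=(2u/\rho,\ \xi,\ w)\in\mathbb R^{(2T+1)d}$. For $\lambda\in\mathbb R$, define

$$G_{\omega,\lambda}=\{(2\tilde u/\rho,\ \tilde\xi,\ \lambda Y_\omega(\tilde u,\tilde\xi)):\tilde u,\tilde\xi\in\mathbb R^{Td}\}.$$

This is an affine subspace of codimension $d$. If the conclusion fails at $(\omega,\xi')$, some $\lambda$ gives $\|\lambda Y_\omega(u,\xi')-w\|^2<1-\alpha^2$. Then

$$\operatorname{dist}(Z,G_{\omega,\lambda})^2<1-\alpha^2/2. \tag{6}$$

We show that with high probability no $(\omega,\lambda)$ satisfies (6).

*Step 1: one subspace.* Split $Z$ by coordinate into $d$ independent centered blocks $Z_j\in\mathbb R^{2T+1}$. Each satisfies $\|Z_j\|^2\le B^2:=18T/(pd)$. For $a,b\in\mathbb R^T$ and $c\in\mathbb R$,

$$d\,\mathbb E\langle Z_j,(a,b,c)\rangle^2=\Big(c+\frac2\rho\sum_ia_i\Big)^2+4\|a\|^2+\|b\|^2 .$$

Since $|\frac2\rho\sum_ia_i|\le\frac\alpha2\|a\|$, the first term is at least $(1-\alpha^2/4)c^2-\|a\|^2$. Therefore $\operatorname{Cov}Z\succeq(1-\alpha^2/4)I/d$, and every fixed affine subspace $G$ of codimension $d$ has

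$$\mathbb E\operatorname{dist}(Z,G)^2\ge1-\alpha^2/4 .$$

The distance to $G$ is convex and 1-Lipschitz. Integrating the concentration bound shows that its median is at least $\sqrt{1-\alpha^2/4}-8B$. By (5), $8B\le\alpha^2/32$. Also $\sqrt{1-\alpha^2/4}-\sqrt{1-3\alpha^2/8}\ge\alpha^2/16$. Hence

$$\Pr\big(\operatorname{dist}(Z,G)^2\le1-3\alpha^2/8\big)\le4\exp(-c_0\alpha^4pd/T). \tag{7}$$

*Step 2: all subspaces.* Condition (5) gives $2T+1\le d$, $Q+1\le d$ and $\|Z\|\le\sqrt d$. Call $(\omega,\lambda)$ *relevant* if $G_{\omega,\lambda}$ contains a point of norm at most $\sqrt d+1$. Only relevant parameters can satisfy (6).

Write $G_{\omega,\lambda}=\{(z,Az+b)\}$. The squared distance from $(z,z')$ to this subspace is

$$(Az+b-z')^\top(I+AA^\top)^{-1}(Az+b-z').$$

This is a quadratic polynomial in $(z,z')$ with $d^{O(1)}$ coefficients. By Cramer's rule, each coefficient is a ratio of polynomials of degree $d^{O(1)}$ in $(\omega,\lambda)$, with denominator $\det(I+AA^\top)>0$. For relevant parameters the quadratic equals $\|\Pi(\cdot-z_0)\|^2$, where $\Pi$ is an orthogonal projection and $\|z_0\|\le\sqrt d+1$. Its coefficients then lie in $[-4d,4d]$.

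Compare each coefficient with every multiple of $d^{-10}$ in that interval. The outcomes are the signs of $d^{O(1)}$ polynomials of degree $d^{O(1)}$, so at most $d^{CQ}$ patterns occur. For two relevant parameters with the same pattern, the squared distances to $Z$ differ by at most

$$d^{-10}(1+\|Z\|_1)^2\le4d^{-7}\le\alpha^2/8 .$$

Fix one relevant representative for each pattern that has one. If (6) holds anywhere, the event in (7) holds for a representative. A union bound and (5) complete the proof. ∎

### 8.2 The hard function

Choose $C_1$ large and set

$$R=C_1\kappa T^{3/2},\quad\alpha=\frac1{32R},\quad p=\frac1{T^3\rho^2},\quad\theta=\frac1{8T},\quad Q=2T(M+T^2).$$

Then $\alpha^4pd=\alpha^6d/(16T^4)$. So (4), with its constant chosen after $C_1$, implies (5) with as large a constant as we wish.

Draw $K$ independent links $(w_k,S_k,s_{k,i},u_{k,i},\xi_{k,i})$. For any $y$ independent of the signs of $s_{k,i}$, Hoeffding's inequality gives

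$$\Pr\Big(|\langle s_{k,i},y\rangle|>\frac{\theta\|y\|}{5R}\Big)\le2\exp\Big(-\frac{\theta^2pd}{50R^2\rho^2}\Big)\le d^{-5}. \tag{8}$$

Here $y$ may depend on $S_k$ and on all the other signs. The same bound holds for $w_k$ when $y$ is independent of $w_k$. With Chernoff's bound, it follows that the event

$$\mathcal E:\quad|S_k|\le2pd,\quad|\langle w_k,w_{k'}\rangle|\le\tfrac1R\ \ (k\ne k'),\quad|\langle w_k,s_{k',i}\rangle|\le\tfrac1R\quad\text{for all }k,k',i$$

has probability at least $0.99$.

**Inner chains.** For $\nu>0$, define the smoothed maximum

$$\mu_\nu(a)=\max_{\pi\ge0,\ \sum_i\pi_i=1}\Big(\langle\pi,a\rangle-\frac\nu2\|\pi\|^2\Big).$$

It is convex and nondecreasing, and lies in $[\max a-\nu/2,\ \max a]$. It satisfies $\mu_\nu(a+x\mathbf1)=\mu_\nu(a)+x$. Its gradient is the maximizing $\pi$, which is $1/\nu$-Lipschitz in $a$. An entry with $a_i<\max a-\nu$ has $\pi_i=0$, and deleting it does not change $\mu_\nu$ near $a$.

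Let $\tau(y)=\sqrt{1+\|y\|^2/R^2}$. Then $\tau\ge1$, $\|y\|\le R\tau$, $\nabla\tau=y/(R^2\tau)$ and $0\preceq\nabla^2\tau\preceq I/R^2$. Put

$$\phi_{k,i}(y)=\langle u_{k,i},y\rangle-(T-i)\theta\,\tau(y),\qquad z_k=-\mu_{\theta/2}(-\phi_{k,1},\dots,-\phi_{k,T}).$$

Each $z_k$ is concave, and $0\le z_k-\min_i\phi_{k,i}\le\theta/4$.

**Outer chain.** Fix three smooth functions:

- $\Psi$ is nondecreasing, equals $0$ on $(-\infty,\frac12]$, and equals $1$ on $[1,\infty)$.
- $\Phi$ is nondecreasing, equals $0$ on $(-\infty,-2]$, equals $1$ on $[2,\infty)$, and has $\Phi'\ge\frac14$ on $[-1,1]$.
- $\Gamma(x)=\int_x^\infty\Psi(-x')\,dx'$.

With $\zeta_0=1$, define

$$F(\zeta)=\sum_{k=1}^K\big[1-\Psi(\zeta_{k-1})\Phi(\zeta_k)+\Gamma(\zeta_k)\big],\qquad h(y)=\tau(y)\,F\big(z(y)/\tau(y)\big).$$

Then $h\ge0$ and $h(0)\le K$. We have

$$\partial_kF=-\Psi(\zeta_{k-1})\Phi'(\zeta_k)-\Psi'(\zeta_k)\Phi(\zeta_{k+1})-\Psi(-\zeta_k),$$

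with the middle term absent for $k=K$. This gives three properties:

- **(F1)** $|\partial_kF|\le C$, $\|\nabla^2F\|\le C$ and $|F-\langle\zeta,\nabla F\rangle|\le CK$.
- **(F2)** Row $k$ of $\nabla^2F$ vanishes when $|\zeta_k|>2$.
- **(F3)** If $k$ is the first index with $\zeta_k<1$, then $\partial_kF\le-\frac14$.

From now on $\zeta=z/\tau$. By the chain rule and (F1), there are probability vectors $\pi_k$ and a scalar $a$, all depending on $y$, such that

$$\nabla h(y)=\sum_k\partial_kF(\zeta)\sum_i\pi_{k,i}u_{k,i}+a\,y,\qquad|a|\le\frac{CK}{R^2\tau}. \tag{9}$$

**Lemma 2.** *On $\mathcal E$, the function $h$ satisfies the smoothness inequality of Assumption 1 with a vector $\Lambda$ whose average entry is at most a universal constant $C_0\ge1$.*

*Proof.* Mollifying $\mu_\nu$ preserves its translation rule and its bounds on first and second derivatives. We may therefore compute as if it were twice differentiable and pass to the limit. Dots denote derivatives along a line with direction $\dot y$.

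Set $E_k=4\rho^2\|\dot y_{S_k}\|^2+\|\dot y\|^2/R^2$. On $\mathcal E$ we have $\|s_{k,i}\|^2\le2\rho^2$, so

$$(\dot\phi_{k,i}-\langle w_k,\dot y\rangle)^2\le E_k .$$

The Hessian of $\mu_{\theta/2}$ annihilates $\mathbf1$ and has norm at most $16T$. The Gram matrix of the $w_k$ has norm at most $2$. Hence

$$|\ddot z_k|\le17T^2E_k,\qquad\sum_k\dot z_k^2\le4\|\dot y\|^2+2\sum_kE_k. \tag{10}$$

Differentiating $h$ twice gives

$$\ddot h=\frac1\tau(\dot z-\dot\tau\zeta)^\top\nabla^2F\,(\dot z-\dot\tau\zeta)+\langle\nabla F,\ddot z\rangle+(F-\langle\zeta,\nabla F\rangle)\ddot\tau .$$

By (F2), only indices with $|\zeta_k|\le2$ contribute to the first term. Using (F1), (10) and $R^2\ge T^3$, we obtain

$$|\ddot h|\le C\|\dot y\|^2+CT^2\rho^2\sum_k\|\dot y_{S_k}\|^2. \tag{11}$$

Take $\Lambda_j=C(1+T^2\rho^2\,\#\{k:j\in S_k\})$. Its average is at most $C(1+2T^3\rho^2p)=3C$. ∎

### 8.3 Each phase reveals at most one link

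Let $h_{k,t}$ be obtained from $h$ by setting $\zeta_{k'}=0$ for $k'>k$ and deleting the entries $i>t$ from $z_k$. It depends only on the links before $k$ and on $u_{k,1},\dots,u_{k,t}$. Its gradient has the form (9) with only these vectors.

Call $y$ *$(k,t)$-safe* if both of the following hold:

- **(S1)** $|\langle w_{k'},y\rangle|\le\tau/8$ for all $k'\ge k$.
- **(S2)** $|\langle s_{k',i},y\rangle|\le\theta\tau/5$ whenever $k'>k$, or $k'=k$ and $i\ge t$.

**Lemma 3.** *If $y$ is $(k,t)$-safe, then $\zeta_k<\frac14$, $|\zeta_{k'}|<\frac13$ for $k'>k$, and $h=h_{k,t}$ near $y$. On $\mathcal E$ we also have $\|\nabla h(y)\|_1\ge\sqrt d/8$.*

*Proof.* For $i>t$ the terms with $w_k$ cancel, so

$$\phi_{k,i}-\phi_{k,t}\ge\theta\tau-2\theta\tau/5>\theta/2 .$$

These entries can therefore be deleted. Next,

$$z_k\le\phi_{k,t}+\theta/4\le\tau/8+\theta\tau/5+\theta/4<\tau/4 .$$

For $k'>k$ we have $|z_{k'}|\le\tau/4+\theta\tau/5+\theta/4<\tau/3$. Every summand of $F$ with index above $k$ thus equals $1$ near $y$, which proves $h=h_{k,t}$ there.

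Let $k_0\le k$ be the first index with $\zeta_{k_0}<1$. By (9), (F3) and $\mathcal E$,

$$|\langle\nabla h(y),w_{k_0}\rangle|\ge\tfrac14-CK/R\ge\tfrac18 .$$

Since $\|w_{k_0}\|_\infty=d^{-1/2}$, the last claim follows. ∎

Now run an optimizer on $h$. At step $t$ in phase $k$ it receives $g_t=\nabla h(y_t)+\tilde\sigma\xi_{k,t}$. The phase is determined before this noise is drawn, so the noise vectors it meets are independent and uniform, and independent of $h$.

**Lemma 4.** *Suppose either that all $e_t=0$, or that all $\|e_t\|\le\frac1{16}$ and $\tilde\sigma\ge1/\kappa$. With probability at least $0.99$, every query $y_t$ is $(k,t)$-safe, where $k$ is its phase.*

*Proof.* Fix the seed. Consider the *truncated run*, in which step $t$ of phase $k$ is answered using $h_{k,t}$. If all its queries are safe, Lemma 3 and induction on $t$ show that it equals the real run. So it suffices to study the truncated run.

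Fix $k$ and $t$. In the truncated run, $y_t\mathbf1\{t\text{ lies in phase }k\}$ is a function of the earlier links and of

$$w_k,\quad S_k,\quad s_{k,1},\dots,s_{k,t-1},\quad\xi_{k,1},\dots,\xi_{k,t-1}.$$

By (8) and $\|y_t\|\le R\tau$, each inequality in (S2) fails with probability at most $d^{-5}$. So does each inequality in (S1) with $k'>k$.

It remains to prove (S1) for $k'=k$. Condition on the links before $k$. This fixes whether and when phase $k$ begins, and it fixes the program of that phase. Link $k$ remains independent of this information.

Write $y_r=\hat y_r+e_r$, where $\hat y_r$ is the affine part of (1). By (9), each gradient in the phase can be written as

$$g_r=\sum_{k'\le k}\sum_ia_{r,k',i}\,u_{k',i}+a_r\hat y_r+\tilde\sigma\xi'_r,\qquad\xi'_r=\xi_{k,r}+a_re_r/\tilde\sigma. \tag{12}$$

We set $\xi'_r=\xi_{k,r}$ if $e_r=0$ or if $r$ is outside the phase. For large $C_1$,

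$$\sum_r\|\xi'_r-\xi_{k,r}\|^2\le CTK^2\kappa^2/R^4\le\alpha^2/2 .$$

Treat all the scalars $c_r$, $a_{r,k',i}$ and $a_r$ as free parameters $\omega$. There are at most $T(M+T^2+1)\le Q$ of them. Substituting (12) into (1) repeatedly gives

$$\hat y_t=Y_\omega\big((u_{k,i})_{i\le T},\,\xi'\big),$$

where the family of affine maps $Y_\omega$ is fixed by the conditioning. Each substitution raises the degree in $\omega$ by at most $d+1$, so the degree is at most $d^2$.

Lemma 1 holds for all $\omega$ and $\xi'$ at once, so it applies to the values realized in the run. Except with probability $d^{-5}$,

$$|\langle w_k,y_t\rangle|\le\alpha\|\hat y_t\|+\tfrac1{16}\le\alpha\big(R\tau+\tfrac1{16}\big)+\tfrac1{16}\le\tau/8 .$$

A union bound over the $O(T^4)$ events completes the proof. ∎

**Proof to Theorem 1.** For $H,\ell>0$, let

$$f(x)=H\,h\big(x/(\ell\sqrt d)\big), \tag{13}$$

and let the gradient noise have independent entries $\pm\sigma/d$. In the variable $y=x/(\ell\sqrt d)$, the optimizer still has the form (1). Its errors have norm at most $\eta/\ell$, and its noise level is $\tilde\sigma=\sigma\ell/H$.

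Choose

$$H=\Delta/K,\qquad\ell=\max\big\{\sqrt{C_0\Delta/(LK)},\ 16\eta\big\}.$$

The gap of $f$ is at most $HK=\Delta$. On $\mathcal E$, Lemma 2 shows that its smoothness constants sum to at most $C_0H/\ell^2\le L$. Moreover $c_0\varepsilon_K\le H/\ell\le\varepsilon_K$, so the hypothesis of Lemma 4 holds.

With probability at least $0.98$, the event $\mathcal E$ holds and all queries are safe. Lemma 3 then gives $\|\nabla f(x_t)\|_1\ge H/(8\ell)$ for all $t$. By averaging, some fixed $f$ with $\mathcal E$ true has this property with probability at least $0.9$ over the seed and the noise. ∎

## 9 Proof to Theorem 2

Keep the links and the functions $z_k$. Replace $h$ by

$$h=\mu_{1/4}(q_0,q_1,\dots,q_K),\qquad q_0=-K,\qquad q_k=(K+1-k)\tau-z_k .$$

Each $q_k$ is convex, so $h$ is convex. Along a line,

$$0\le\ddot h\le4\sum_k\dot q_k^2+\max_k\ddot q_k .$$

Together with (10) and $R^2\ge T^3$, this gives (11). Hence Lemma 2 holds, after enlarging $C_0$.

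Define $h_{k,t}$ by deleting $q_{k'}$ for $k'>k$ and truncating $z_k$ as before. At a $(k,t)$-safe point, the bounds on $\zeta$ in Lemma 3 give

$$q_k-q_{k'}>\tau-\tau/4-\tau/3>\tfrac14\quad(k'>k),\qquad h\ge q_k-\tfrac18>0 .$$

So $h=h_{k,t}$ near that point. The gradient of $h_{k,t}$ is a combination of the retained $u_{k',i}$ plus $ay$, with $|a|\le CK/R^2$. The proof of Lemma 4 uses only these two facts about $h$, so that lemma also holds.

To find a minimizer, let $b=\operatorname{sign}(\sum_kw_k)/\sqrt d$. Symmetry and Khintchine's inequality give $\mathbb E\langle w_k,b\rangle\ge1/\sqrt{2K}$. By Hoeffding's inequality and (8), with probability at least $0.99$,

$$\langle w_k,b\rangle\ge\frac1{2\sqrt K},\qquad|\langle s_{k,i},b\rangle|\le\frac1R\qquad\text{for all }k,i.$$

Put $y^*=20K^{3/2}b$. For $C_1\ge20$ we have $\tau(y^*)\le\sqrt2$ and $\langle u_{k,i},y^*\rangle\ge5K$. So $q_k(y^*)\le-3K$ for all $k\ge1$, and $h(y^*)=-K-\frac18$. Since $h\ge q_0-\frac18$ everywhere, $y^*$ is a minimizer. Every safe point has a gap greater than $K$.

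Rescale by (13) with $\ell=D/(20K^{3/2})$ and $H=L\ell^2/C_0$. Then $\|x^*\|_\infty\le D$, the errors in the variable $y$ have norm at most $\frac1{16}$, and $\tilde\sigma\ge1/\kappa$ when $\eta>0$. With probability at least $0.97$, the instance is admissible and every query has gap at least $HK\ge c_0LD^2/K^2$. Averaging fixes the instance. ∎

## 10 Proof to Theorem 3

Use the construction of Section 8 on $m\times m$ matrices, but let $S_k$ contain each whole row independently with probability $p$.

In Lemma 1 the covariance is unchanged, because the signs are still independent. The independent blocks are now the $m$ rows, with $B^2=18T/(pm)$. The lemma therefore holds when $\alpha^4pm\ge CTQ\log d$, which the hypothesis ensures. Inequality (8) is unchanged, and Chernoff's bound over the rows still gives $|S_k|\le2pd$. So Lemmas 2–4 hold, and the vector $\Lambda$ of Lemma 2 is constant along each row.

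With probability at least $0.99$, all the matrices $w_k$ have spectral norm at most $C/\sqrt m$ (Vershynin, 2018, Theorem 4.4.5).

Set $f(X)=H\,h(X/(\ell\sqrt m))$ with $H=\Delta/K$ and $\ell=\sqrt{C_0H/L}$. The smoothness inequality holds with a diagonal matrix of trace at most $C_0H/\ell^2=L$. At a safe point, $|\langle\nabla h,w_{k_0}\rangle|\ge\frac18$. Duality of the spectral and nuclear norms gives $\|\nabla f\|_*\ge c_0H/\ell$, and averaging completes the lower bound.

For the upper bound, let $U\Sigma V^\top$ be the singular value decomposition of the gradient, and take the step $-\lambda UV^\top$. It decreases $f$ by at least $\lambda\|\nabla f\|_*-\lambda^2L/2$. Summing $K$ steps with $\lambda=\sqrt{2\Delta/(LK)}$ gives the stated rate. ∎

## 11 Proof to Corollaries 1 and 2

**Corollary 1, lower bound.** Since $M=o(d/\log d)$, condition (4) holds for large $d$. Theorem 1 then gives $\varepsilon\ge c_0\varepsilon_K$, which rearranges to $K\ge c_0K^*$.

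**Corollary 1, upper bound.** Let $\lambda=\varepsilon/(2L)$ and $a=\operatorname{clip}(\bar g/\sqrt v)$. Each coordinate satisfies $\bar g_ja_j\ge|\bar g_j|-\sqrt{v_j}/4$. Using $\|a\|_\infty\le1$ and smoothness,

$$f(x-\lambda a)\le f(x)-\lambda\Big(\|\nabla f(x)\|_1-2\|\bar g-\nabla f(x)\|_1-\frac\varepsilon4\Big)+\frac{\lambda^2L}2 .$$

We have $\mathbb E\|\bar g-\nabla f(x)\|_1\le\sigma/\sqrt n\le\varepsilon/8$. Summing over the $N$ iterations, the average of $\mathbb E\|\nabla f\|_1$ is at most

$$\frac\Delta{\lambda N}+\frac{3\varepsilon}4\le\varepsilon .$$

This uses $T=nN$ queries.

Group the iterations into phases of length $\lfloor\eta/\lambda\rfloor+1$. In each phase, let $b_t$ be its first iterate and let $A_{t,r}=0$. Then (1) holds with $\|e_t\|_\infty\le\eta$. Since $\lfloor\eta/\lambda\rfloor+1\ge\max\{1,\,2\eta L/\varepsilon\}$, there are at most $\lceil8K^*\rceil$ phases. ∎

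**Corollary 2.** Put $\eta=\sqrt{\Delta/(LK)}$, and stop 1-bit Adam just before $\|e_t\|$ first exceeds $\eta\sqrt d$. By Sections 4.2 and 7, the result is a $(T,T_w+1,0,\eta)$-optimizer. For this $\eta$ we have $\varepsilon_K=\sqrt{\Delta L/K}$, and Theorem 1 applies. ∎
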